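# Counting Negations in the Probabilistic Semantics of Cost Based Abduction

Claude

*Autonomous unpublished manuscript*

## Abstract

Cost based abduction has a probabilistic semantics both for AND/OR DAGs and for DAGs with arbitrary gates. We ask how many NOT gates separate the two, when the joint distribution of the visible nodes must be kept but new roots may be added. Every network, however large, can be matched to within total variation distance $\varepsilon\le 1/2$ by a polynomial size network with $\log\log(1/\varepsilon)+6$ NOT gates. It can be matched exactly with $\log k+6$, where $k$ is the number of visible nodes, and with a single NOT gate if we may condition on evidence of probability at least $1/6$. Using the Borsuk–Ulam theorem, we show that both logarithmic bounds are optimal in the worst case, up to a factor $1+o(1)$, among translations of polynomial size. With no restriction on size or priors we prove a weaker lower bound, which still shows that no fixed number of NOT gates is enough without conditioning.

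## 1 Introduction

Charniak and Shimony [5] read the cost of an assumption as the negative logarithm of a prior. A rule system then becomes a belief network with independent roots and deterministic gates, and its cheapest complete model becomes a MAP assignment. They prove this first for AND/OR DAGs, which are what an ordinary theorem prover builds, and then for arbitrary gates. They also report that their language understanding networks needed the second version.

It is not hard to see why a domain might. Any two nodes of an AND/OR DAG are non-negatively correlated [12], so such a DAG cannot say that a noun phrase has exactly one of two possible referents. Some negation is necessary. Our question is *how much*.

If the new DAG must compute the same function of the same $m$ roots, the answer is classical: about $\log m$ NOT gates [8, 15]. (Here $\log$ is to base 2.) Allowing a small error saves only about half of them [3]. But the probabilistic semantics does not require the same roots. Charniak and Shimony themselves add roots with no counterpart in the world, to carry the costs of rules. What must be kept is the distribution of the nodes that do mean something.

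We show that this freedom removes the dependence on $m$. Six NOT gates reproduce any network to within $0.01$, and eight reproduce it to within $10^{-9}$, with polynomial growth in size. In general, let $q$ be the largest probability of a visible assignment and $\varepsilon\ge 0$ the allowed error. The relevant quantity is

$$L=\max\Big\{1,\ \log\frac1{q+\varepsilon}\Big\}.$$

Always $\log L+6$ NOT gates suffice. If the possible visible assignments are pairwise incomparable, then $(1-o(1))\log L$ are necessary for networks of size $2^{L^{o(1)}}$. For such distributions, and networks in which only $O(L)$ roots are expected to take their less likely value, the lower bound is $\log L-O(1)$.

Section 2 gives the definitions. Section 3 constructs the translations, and section 4 proves the lower bounds. Section 5 shows how to preserve costs as well as probabilities, and discusses the limits of the results. Section 6 compares them with earlier work.

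## 2 DAGs with Limited Negation

**Definition 1** *A* network *is a DAG whose roots are independent boolean variables, root $i$ being true with prior $p_i\in[0,1]$, and whose other nodes are labeled AND, OR or NOT. Some $k\ge1$ distinct nodes are* visible*, and their joint distribution on $\{0,1\}^k$ is the* law *of the network. Its* size *is the number of nodes and arcs. Its* load *is $\Lambda=\sum_i\min(p_i,1-p_i)$.*

Roots of prior 0 or 1 serve as constants. The load is at most half the number of roots. When priors are low, as is usual in abduction, it is the expected number of true assumptions.

Gates given by truth tables can be rewritten with AND, OR and NOT at polynomial size. So can a boolean belief network given by conditional probability tables, using one root for each row of each table.

We say that two distributions are *within $\varepsilon$* if their total variation distance is at most $\varepsilon$. For a distribution $P$ we put $q=\max_zP(z)$ and define $L=L(P,\varepsilon)$ as above. If $P$ is the law of a network with $m$ roots, then $q\ge2^{-k}$ and $q\ge 2^{-m}$, so $L\le\min(k,m)$. Also $L\le\log(1/\varepsilon)$ when $0<\varepsilon\le1/2$.

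**Definition 2** *A distribution on $\{0,1\}^k$ is* exclusive *if no two members of its support are comparable in the coordinatewise order.*

A choice of exactly one hypothesis from each of several lists is exclusive. So is any distribution in which every visible proposition comes with its negation.

We use two known facts. The first is Fischer's inverter [8]: the negations of $n$ given nodes can all be computed by a circuit of size $O(n^3)$ with $\lceil\log(n+1)\rceil$ NOT gates. The second is the standard argument behind Markov's theorem [15].

**Lemma 1** *For a network with $m$ roots and $t$ NOT gates there is a non-decreasing* level *function $h:\{0,1\}^m\to\{0,\dots,2^t-1\}$ with the following property. If $x\le x'$ and $h(x)=h(x')$, then every node true under $x$ is true under $x'$.*

Proof: List the NOT gates in topological order, with inputs $g_1,\dots,g_t$. Let $h(x)$ be the number with binary digits $g_1(x)\dots g_t(x)$. Each $g_j$ is a monotone function of the roots and the outputs of the earlier NOT gates. So if $x\le x'$ and the first $j-1$ digits agree, then $g_j(x)\le g_j(x')$. This shows that $h$ is non-decreasing. If all digits agree, all NOT gates have the same outputs, and the remaining gates are monotone, Q.E.D.

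## 3 Translations with Few Negations

We first build an AND/OR DAG that draws a correct sample with constant probability. Negation is then needed only to notice whether it did.

**Definition 3** *A* trial *for $P$ is a network without NOT gates, with distinguished nodes ready, clash, $y_1,\dots,y_k$ and $\bar y_1,\dots,\bar y_k$. It* succeeds *when ready is true and clash is false. We require that:*

1. *The probability of success is at least $1/6$.*
2. *On success, $\bar y_i=\neg y_i$ for every $i$.*
3. *Given success, $y$ has distribution $P$.*

**Lemma 2** *Every $P$ has a trial of load at most 1.*

Proof: For each $z$ in the support take a root $r_z$ of prior $P(z)/(1+P(z))$. Let *ready* say that at least one root is true, and *clash* that at least two are. Let $y_i$ be the OR of the $r_z$ with $z_i=1$, and $\bar y_i$ the OR of the others. The probability that $r_z$ is the only true root is $P(z)/\prod_{z'}(1+P(z'))$, and the product is at most $e$, Q.E.D.

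This trial may be exponentially large. The next one replaces the list of outcomes by the paths through a random graph.

**Lemma 3** *The law of a network $D$ of size $s$ has a trial of size $O(s^5)$ that succeeds with probability at least $0.175$.*

Proof: Let $D$ have priors $p_1,\dots,p_m$. We may assume $m\ge2$. Put $W=128m^2$, and lay out $m$ columns of $W$ cells each. Create the following roots:

1. An *entry* for each cell of the first column, and an *exit* for each cell of the last, each of prior $\alpha=1/(16m)$.
2. A *link* for each pair of cells in consecutive columns, of prior $1/W$.

A *route* is a choice of one cell in each column. It is *open* if its entry, its exit and its $m-1$ links are true. Let $X$ be the number of open routes. A second moment calculation (appendix A) gives

$$\Pr(X=1)\ge0.18. \tag{1}$$

Permuting the cells within columns preserves the distribution of the roots. So, given $X=1$, the open route is uniformly distributed over all $W^m$ routes.

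Call a cell *live* if it lies on an open route. One forward and one backward sweep compute all live cells, by an AND/OR DAG of size $O(mW^2)$. Let *clash* say that some column has two live cells. Thus *clash* is true exactly when $X\ge2$.

Next give each cell of column $i$ a bit and a weight in $[0,1]$, so that the weights of the cells with bit 1 sum to $p_i(W-1)$ and those with bit 0 sum to $(1-p_i)(W-1)$. There are enough cells, since

$$\lceil p_i(W-1)\rceil+\lceil(1-p_i)(W-1)\rceil\le W.$$

Give each cell a private root whose prior is its weight. Let $a_i$ say that some cell of column $i$ with bit 1 is live and has its private root true. Define $\bar a_i$ in the same way for bit 0. Let *ready* be $\bigwedge_i(a_i\vee\bar a_i)$.

Success now means that $X=1$ and that the $m$ private roots along the open route are true. In that case $\bar a_i=\neg a_i$ for all $i$. For every $x\in\{0,1\}^m$,

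$$\Pr(\text{success},\ a=x)=\Pr(X=1)\Big(1-\frac1W\Big)^m\prod_ip_i^{x_i}(1-p_i)^{1-x_i}.$$

So the probability of success is at least $0.18(1-m/W)\ge0.175$. Given success, $a$ is distributed exactly like the roots of $D$.

Finally, evaluate $D$ on $a$ in dual rail form. That is, keep one node for each node of $D$ and one for its negation, starting from $a_i$ and $\bar a_i$. AND and OR gates are handled by De Morgan's laws, and a NOT gate exchanges the two nodes. This uses no negation and supplies $y$ and $\bar y$, Q.E.D.

**Theorem 1** *Let $P$ be the law of a network of size $s$. There is a network of size $O(s^5)$, with one NOT gate and an evidence node $\mathcal E$, such that $\Pr(\mathcal E)\ge1/6$ and the visible nodes have distribution exactly $P$ given $\mathcal E$. If $P$ is exclusive with at least two outcomes, the NOT gate cannot be dispensed with.*

Proof: Take $\mathcal E=\textit{ready}\wedge\neg\textit{clash}$ in Lemma 3. For the last claim, consider a network without NOT gates, and set every root of positive prior true. This assignment has positive probability and satisfies the evidence. Its visible value lies above every other possible one, so the conditional distribution cannot be $P$, Q.E.D.

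To do without conditioning we repeat the trial. To remove the resulting error we use the following modification.

*Rejecting an outcome.* Fix $z^*$ and $\theta\in[0,1]$. Add a root $r$ of prior $1-\theta$, and replace *ready* by

$$\textit{ready}\ \wedge\ \Big(r\ \vee\bigvee_{z^*_i=0}y_i\ \vee\bigvee_{z^*_i=1}\bar y_i\Big).$$

This multiplies $\Pr(\text{success},\,y=z^*)$ by $1-\theta$, and leaves $\Pr(\text{success},\,y=z)$ unchanged for $z\ne z^*$.

**Lemma 4** *Suppose $P$ has a trial of size $S$ and load $\Lambda_0$, and let $\varepsilon\ge0$. Then some network with at most $\log L+6$ NOT gates has a law within $\varepsilon$ of $P$ and supported inside the support of $P$. Its size is $O(LS+L^3)$ and its load is at most $16L(\Lambda_0+1/2)$.*

Proof: We may assume $q<1$. Let $z^*$ have probability $q$, and put

$$K=\big\lceil 6\big(1+(L+1)\ln2\big)\big\rceil .$$

Since $L\ge1$, we have $2K+1\le32L$. Take $K$ independent copies of the trial, each rejecting $z^*$ with a parameter $\theta$ to be chosen. Apply one inverter to the $2K$ nodes *ready* and *clash*. This uses $\lceil\log(2K+1)\rceil\le\log L+6$ NOT gates.

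Both the success and the failure of each copy are now available. So AND and OR gates can output the $y$ of the first successful copy, or $z^*$ if all fail. The claims about size, load and support follow.

Let $\rho\ge1/6$ be the success probability of the original trial. All copies fail with probability

$$\eta(\theta)=\big(1-\rho(1-\theta q)\big)^K.$$

Summing over the first successful copy, an outcome $z\ne z^*$ is produced with probability

$$P(z)\,\frac{1-\eta(\theta)}{1-\theta q}. \tag{2}$$

Since $q+\varepsilon\ge2^{-L}$, at least one of $\varepsilon$ and $q$ is at least $2^{-L-1}$.

If $\varepsilon\ge2^{-L-1}$, take $\theta=0$. The error is at most $\eta(0)\le e^{-K/6}\le\varepsilon$.

If $q\ge 2^{-L-1}$, then $K\ge6(1+\ln(1/q))$. Using $q\ln(1/q)\le1-q$, we get

$$\eta(1)\le e^{-(1-q)(1+\ln(1/q))}\le q.$$

As $\eta(0)\ge0$, continuity gives a $\theta\in[0,1]$ with $\eta(\theta)=\theta q$. By (2), every $z\ne z^*$ then has exactly the right probability, and hence so does $z^*$, Q.E.D.

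**Theorem 2** *For every $P$ and every $\varepsilon\ge0$, some network with at most $\log L+6$ NOT gates has a law within $\varepsilon$ of $P$. We may also require either one of the following:*

1. *Its size is $O(s^6)$, provided $P$ is the law of a network of size $s$.*
2. *Its load is at most $24L$.*

*In particular, at size $O(s^6)$, $\log k+6$ NOT gates suffice for an exact translation, and $\log\log(1/\varepsilon)+6$ suffice for error $0<\varepsilon\le1/2$.*

Proof: Apply Lemma 4 to Lemma 3 or to Lemma 2, and use the bounds on $L$ from section 2, Q.E.D.

For a given $\varepsilon>0$ one can simply use $\lceil6\ln(1/\varepsilon)\rceil$ copies, no rejection, and any default outcome. This translation takes time polynomial in the input and in $\log(1/\varepsilon)$. With 28 copies it needs six NOT gates and has error below $0.01$. With 125 copies it needs eight and has error below $10^{-9}$.

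## 4 Lower Bounds for Exclusive Distributions

By Lemma 1, a network with few NOT gates can produce only a few pairwise incomparable outcomes along any increasing chain of root assignments. We show that this forces some outcome to be likely.

**Theorem 3** *Give $\{0,1\}^m$ a product distribution of load $\Lambda$. Color its points so that every chain contains at most $d$ colors. Then some color has probability at least $(2+\Lambda/d)^{-60d}$.*

The bound does not involve $m$. For $\Lambda=O(d)$ it is sharp up to the constant in the exponent, as one sees by giving each assignment to $d-1$ fair coins its own color.

We use three standard results:

* The Borsuk–Ulam theorem [16]: a continuous map $S^n\to\mathbb R^n$ takes the same value at some antipodal pair.
* Gale's lemma [16]: for $r\ge1$ there are $2r+n$ points on $S^n$ such that every open hemisphere contains at least $r$ of them.
* Sauer's bound [18], applied to half-spaces: affine half-spaces cut at most $(eN/(n+2))^{n+2}$ subsets out of $N\ge n+2$ points in $\mathbb R^{n+1}$.

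Proof: Write $\chi$ for the coloring, with the colors taken to be distinct real numbers. Let $\delta$ be the largest probability of a color. Put

$$n=2d-1,\qquad r=\lceil2\Lambda\rceil+n,\qquad N=2r+n.$$

*Step 1: generating roots from marks.* Call root $i$ *low* if $p_i\le1/2$ and *high* otherwise. Put $\lambda_i=-\ln(1-\min(p_i,1-p_i))$, so that $\sum_i\lambda_i\le2\Lambda\le r$.

An *up mark* names each low root $i$ with probability $\lambda_i/r$, and is otherwise blank. A *down mark* does the same for the high roots. A collection of marks determines a root assignment: a low root is true iff some up mark names it, and a high root is false iff some down mark names it.

Suppose the marks are independent, and the numbers of up and down marks are independent Poisson variables of mean $r$. Then the roots are named independent Poisson numbers of times, with means $\lambda_i$. So the assignment has exactly the given product distribution.

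By Stirling's formula, such a Poisson variable equals $r$ with probability at least $1/(e\sqrt r)$. Since $n\le r$, it equals any given integer in $[r,r+n]$ with probability at least $2^{-n}/(e\sqrt r)$. Conditioning on the two numbers, we obtain:

(∗) If the numbers of up and down marks are fixed integers in $[r,r+n]$, every color has probability at most $e^2r4^n\delta$.

*Step 2: a sphere of chains.* Take points $w_1,\dots,w_N\in S^n$ from Gale's lemma. The $r$-th largest of the numbers $\langle v,w_j\rangle$ is a positive continuous function of $v\in S^n$. Choose $\tau>0$ below its minimum. For $0\le u\le\tau$ let

$$J(v,u)=\{j:\langle v,w_j\rangle>u\}.$$

The sets $J(v,u)$ and $J(-v,u')$ are always disjoint, and each has at least $r$ members. Hence $r\le|J(v,u)|\le r+n$.

Attach an up mark and a down mark to every index $j$, all independently. Let $x(v,u)$ be the assignment determined by the up marks of $J(v,\tau-u)$ and the down marks of $J(v,u)$. As $u$ increases, up marks are gained and down marks are lost. So for each $v$ the assignments $x(v,u)$ form a chain.

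*Step 3: an antipodal coincidence.* Fix the values of all marks, and define

$$F_\ell(v)=\int_0^\tau\chi\big(x(v,u)\big)^\ell\,du,\qquad \ell=1,\dots,n.$$

The assignments $x(v,u)$ and $x(v',u)$ differ only for $u$ in a set of length at most $2N\|v-v'\|$. So each $F_\ell$ is continuous, and the Borsuk–Ulam theorem gives a $v$ with $F_\ell(v)=F_\ell(-v)$ for all $\ell$.

Consider the images of length measure on $[0,\tau]$ under $u\mapsto\chi(x(v,u))$ and under $u\mapsto\chi(x(-v,u))$. Each has at most $d$ atoms, and their moments of orders $0,\dots,2d-1$ agree. Vandermonde matrices are invertible, so the two measures are equal. In particular,

$$\chi\big(x(v,u)\big)=\chi\big(x(-v,u')\big)\quad\text{for some }u,u'. \tag{3}$$

*Step 4: counting.* Let $\mathcal J$ be the family of all sets $J(v,u)$. It does not depend on the marks. The two assignments in (3) are specified by four members of $\mathcal J$, the first two disjoint from the last two.

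For any fixed quadruple of this kind, the two assignments use different marks and are therefore independent. By (∗), they have the same color with probability at most $e^2r4^n\delta$. But Step 3 says that some quadruple gives the same color, whatever the marks are. Therefore

$$1\le|\mathcal J|^4\,e^2r4^n\,\delta .$$

Put $B=2+\Lambda/d\ge2$. We have $r\le2dB$, $N\le4\Lambda+6d$ and $2d\le n+2\le3d$. Sauer's bound gives $|\mathcal J|\le(2eB)^{3d}\le B^{12d}$. Also $e^2r4^n\le B^{9d}$. Thus $\delta\ge B^{-57d}$, Q.E.D.

**Theorem 4** *Let $P$ be exclusive and $\varepsilon\ge0$. If a network with $t$ NOT gates and load $\Lambda$ has a law within $\varepsilon$ of $P$, then*

$$t\ \ge\ \log L-\log\log\Big(2+\frac\Lambda L\Big)-12 .$$

Proof: We may assume $L>1$, so that $q+\varepsilon=2^{-L}$. Color a root assignment by its visible value if that value lies in the support of $P$. Give all other assignments one extra color. Every color has probability at most $q+\varepsilon$.

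By Lemma 1, the visible value is non-decreasing along the part of a chain that lies in one level. Since $P$ is exclusive, that part shows at most one member of the support. So a chain has at most $d=2^t+1$ colors, and Theorem 3 gives $L\le60d\log(2+\Lambda/d)$.

Write $\xi=L/d$ and $b=\log(2+\Lambda/L)\ge1$. If $\xi>1$, then $2+\Lambda/d\le\xi(2+\Lambda/L)$, so $\xi\le60(\log\xi+b)$. Hence $\xi\le120b$ or $\xi\le120\log\xi$. In every case $\xi\le2^{11}b$. Thus $2^{t+1}\ge d\ge L/(2^{11}b)$, Q.E.D.

Together, Theorems 2 and 4 answer our question in two settings.

**Corollary 1** *Let $P_n$ be the law of $n$ fair coins together with their negations, and let $0\le\varepsilon\le2^{-n}$. A network whose law is within $\varepsilon$ of $P_n$ needs $\log n-\log\log n-O(1)$ NOT gates if its size is polynomial in $n$. It needs $(1-o(1))\log n$ if its size is $2^{n^{o(1)}}$.*

Proof: $P_n$ is exclusive, $L\ge n-1$, and the load is at most the size, Q.E.D.

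Now $P_n$ is the law of a network of size $O(n)$ with $k=2n$. Taking $\varepsilon=0$ shows that the bound $\log k+6$ is optimal up to a factor $1+o(1)$ among polynomial size translations. Taking $n=\lfloor\log(1/\varepsilon)\rfloor$ shows the same for $\log\log(1/\varepsilon)+6$.

**Corollary 2** *Fix $c\ge24$. For every exclusive $P$ and every $\varepsilon\ge0$, the least number of NOT gates in a network of load at most $cL$ whose law is within $\varepsilon$ of $P$ is $\log L+O(1)$. The implied constant depends only on $c$.*

For example, an exactly uniform choice of one among $H$ hypotheses takes $\log\log H+O(1)$ NOT gates at load at most $24\log H$, however many roots are used.

With no restriction on the load we can prove less.

**Theorem 5** *Let $P$ be exclusive and $L>1$. Every network whose law is within $\varepsilon$ of $P$ has at least $\log\log L-2$ NOT gates.*

The proof is in appendix C. It follows that no fixed number of NOT gates represents all distributions, at any size. It also follows that the probability of the evidence in Theorem 1 cannot be brought arbitrarily close to 1.

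## 5 Evaluation of the Translation

The exact translation preserves every marginal and conditional probability over the visible nodes. An abductive system, however, searches for cheap models, and adding roots can change which model is cheapest.

Let $C(z)$ be the least value of $-\ln\Pr(x)$ over root assignments $x$ with visible value $z$, and $\infty$ if there is none of positive probability. This is the cost of the cheapest complete model for $z$ in the sense of [5]. A few more NOT gates preserve it too.

**Theorem 6** *Let $D$ have size $s$, law $P$, and priors strictly between 0 and 1. Put $\Gamma=\sum_i|\ln(p_i/(1-p_i))|$. For every $\varepsilon\ge0$ there is a network of size polynomial in $s$ and $\Gamma$, with at most $\log L+10$ NOT gates, whose law is within $\varepsilon$ of $P$ and whose cost function differs from that of $D$ by a constant.*

See appendix B for the proof. Given any evidence on the visible nodes, the two networks then rank the visible assignments identically by cost. This holds even for evidence whose probability is far below $\varepsilon$.

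There are three limitations. First, the polynomials are large, so these are results about expressive power and we do not propose them as an implementation. Second, our exact translation uses $z^*$, $q$ and a real parameter $\theta$, and we do not claim that these can be found in polynomial time. Third, the bounds do not meet for networks of unrestricted load. There, for exclusive $P$, we know only that the number of NOT gates lies between $\log\log L-2$ and $\log L+6$. The gap would close, up to an additive constant, if Theorem 3 held with a bound $2^{-O(d)}$ at every load. We have not been able to decide whether it does.

## 6 Earlier Work on Negation

Negation has been added to probabilistic rule systems in several ways. Charniak and Shimony [6] extend the cost semantics to handle it. Poole [17] makes sets of mutually exclusive hypotheses a primitive. Buchman and Poole [4] observe that negation-free probabilistic logic programs cannot represent all conditional distributions, and recover them by allowing negative probabilities. We keep independent roots with ordinary priors and count the negations that remain.

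The laws of networks with no NOT gates are the measures with "finitely many underlying independents" studied by Kahn [13] and Gladkov [9]. Gladkov's inequality limits the total probability of many mutually incomparable classes lying between a down-set and an up-set. Appendix C iterates a crude form of that idea. Theorem 3 is exponentially stronger than this iteration when the load is subexponential.

In circuit complexity, Markov [15] and Fischer [8] show that $\lceil\log(m+1)\rceil$ NOT gates suffice for any function of $m$ inputs. Blais et al. [3] show that approximating a boolean function of $m$ fair coins takes at most $\frac12(\log m+\log\log(1/\varepsilon))+O(1)$, and that almost every function needs $\frac12\log m-O(1)$ at error $0.01$. Theorem 2 shows that for distributions the term in $m$ disappears. Goldreich and Izsak [10] and Guo et al. [11] study the need for negation in cryptographic primitives.

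Dual rail evaluation is standard, and the difficulty in Lemma 3 lies in producing the rails. Drawing the two rails of each of $m$ fair coins independently, and discarding inconsistent draws, succeeds with probability at most $2^{-m}$. Berkowitz's observation [2] that negated inputs are monotone on a slice gives an event of probability of order $m^{-1/2}$. Lemma 3 achieves a constant, for arbitrary priors. Arranging for a unique witness with constant probability is in the spirit of Valiant and Vazirani [19].

The pairing of Gale's lemma with the Borsuk–Ulam theorem comes from Bárány's proof of Kneser's conjecture [1]. The closest statement to Theorem 3 that we know is due to Chase, Chornomaz, Moran and Yehudayoff [7]. They show that if disjoint non-empty subsets of an $n$-element set always get different colors, some chain has at least $\lfloor n/2\rfloor+1$ colors. Theorem 3 assumes only that each color is improbable, and uses random marks to turn disjointness into independence. Karasev [14] proves a related bound for large monochromatic components in grids, as an analogue of Gromov's waist theorem.

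## 7 Conclusion

Under the probabilistic semantics, the number of negations needed to replace arbitrary gates does not grow with the hidden part of a network. One is enough given evidence of constant probability, and $\log L+6$ are enough without evidence, both at polynomial size. For exclusive distributions the second bound is asymptotically optimal at polynomial size, and optimal up to an additive constant at load $O(L)$. Whether a very large load can save further negations remains open.

## A Proof: A Unique Open Route

We prove (1). The expected number of open routes is

$$W^m\alpha^2W^{-(m-1)}=W\alpha^2=\tfrac12 .$$

Fix a route $\pi$ and condition on its being open. Classify the other routes by the non-empty set $R$ of columns in which they differ from $\pi$.

The routes with $R$ equal to all columns share no root with $\pi$. They contribute at most $1/2$ to the expected number of other open routes.

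Any other $R$ splits into maximal intervals, and different intervals involve disjoint sets of roots not used by $\pi$. An interval of length $\ell$ offers at most $W^\ell$ choices of cells. There are two cases:

* If it contains the first or the last column, it needs one new entry or exit and $\ell$ new links. It contributes a factor of at most $W^\ell\alpha W^{-\ell}=\alpha$.
* Otherwise it needs $\ell+1$ new links, and contributes a factor of at most $1/W$.

There are at most $m$ initial intervals and at most $m$ final ones, and $R$ uses at most one of each. There are at most $m^2/2$ interior intervals. So all these sets $R$ together contribute at most

$$(1+m\alpha)^2\Big(1+\frac1W\Big)^{m^2/2}-1\ \le\ e^{1/8+1/256}-1\ <\ 0.14 .$$

By Markov's inequality, $\pi$ is the only open route with conditional probability at least $1-0.5-0.14=0.36$. Summing over $\pi$ gives $\Pr(X=1)\ge0.18$, Q.E.D.

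## B Proof: Preserving Costs

The idea is to add an improbable branch that contains all the cheapest models. Let $D$ have $m$ roots, and write $o_i=p_i/(1-p_i)$. Let $z^\circ$ be the visible value of a likeliest root assignment, so $P(z^\circ)\ge2^{-m}$. Choose an integer $M=O(m+\Gamma)$ with

$$\tfrac M6\ln2\ge\Gamma\qquad\text{and}\qquad e^{-M/18}\le2^{-m}/100 .$$

The new network has three independent parts:

1. There are $M$ *switch* roots of prior $1/3$. A node $g$, computed by AND and OR gates at polynomial size, says that at least $M/6$ of them are true. By Hoeffding's inequality, $\zeta=\Pr(\neg g)\le e^{-M/18}$.
2. For each $i$ there are roots $a_i$ and $\bar a_i$, with odds $\sqrt{o_i}$ and $1/\sqrt{o_i}$. Call them *consistent* if exactly one root of each pair is true, and let $\kappa$ be the probability of this. Given consistency, $a$ is distributed like the roots of $D$.
3. There is a network $D'$, chosen below.

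If $g$ is true, output the visible value of $D'$. If $g$ is false and the pairs are consistent, output the dual rail evaluation of $D$ on $a$. Otherwise output $z^\circ$. The selection needs three NOT gates, applied to $g$, to $\bigwedge_i(a_i\vee\bar a_i)$ and to $\bigvee_i(a_i\wedge\bar a_i)$.

*Probabilities.* Let $\mathbf 1_{z^\circ}$ be the point mass at $z^\circ$, and put

$$\gamma=\frac{\zeta(1-\kappa)}{1-\zeta\kappa}\le\zeta\le\frac{P(z^\circ)}{100},\qquad P'=\frac{P-\gamma\mathbf 1_{z^\circ}}{1-\gamma}.$$

Then

$$(1-\zeta)P'+\zeta\kappa P+\zeta(1-\kappa)\mathbf 1_{z^\circ}=P .$$

So it is enough for the law of $D'$ to be within $\varepsilon$ of $P'$.

In the trial of Lemma 3, reject $z^\circ$ with parameter $\gamma/P(z^\circ)$. The result is a trial for $P'$, since it succeeds with probability at least $0.175(1-\gamma)>1/6$. Also $\max_z P'(z)\ge q/2$, so $L(P',\varepsilon)\le L+1\le2L$. Lemma 4 therefore supplies $D'$, with at most $\log L+7$ NOT gates and with support inside that of $P$.

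*Costs.* Define the *excess* of a root assignment as its cost minus the cost of the likeliest assignment in the same network. Excess is additive over roots, and in $D$ it is at most $\Gamma$. We show that the least excess of each visible value is the same in both networks.

A consistent setting of the pairs with $a=x$ has the same excess as $x$ has in $D$. Set all switches false and give the roots of $D'$ their likeliest values. This shows that every excess attained in $D$ is attained in the new network, with the same visible value.

Conversely, take an assignment of positive probability in the new network. There are three cases:

* If $g$ is true, its excess is at least $(M/6)\ln2\ge\Gamma$. Its visible value lies in the support of $P$, and so is attained in $D$ with excess at most $\Gamma$.
* If $g$ is false and the pairs are consistent, its excess is at least that of $a$ in $D$.
* Otherwise its visible value is $z^\circ$, which has excess 0 in $D$.

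The two cost functions thus differ by a constant, Q.E.D.

## C Proof: Networks of Unrestricted Load

Let the network have $t$ NOT gates, and put $\delta=q+\varepsilon=2^{-L}<1/2$. Call a root assignment *good* if its visible value lies in the support of $P$. With $h$ as in Lemma 1, define

$$\sigma_j=\Pr(h\ge j)+\delta,\qquad 0\le j\le 2^t.$$

Then $1\le\sigma_0\le 3/2$ and $\sigma_{2^t}=\delta$.

Fix $j<2^t$, and let $G$ be the probability of the good assignments of level $j$. Then $G\ge\sigma_j-\sigma_{j+1}-\delta$. Each visible value has probability at most $\delta$. So we can divide these assignments, according to their visible values, into two sets $U$ and $V$, each of probability at least $(G-\delta)/2$.

An assignment lying above both a member of $U$ and a member of $V$ cannot be a good assignment of level $j$. If it were, by Lemma 1 its visible value would lie above two different members of the support, and $P$ is exclusive. So the upward closures of $U$ and $V$ intersect in an event of probability at most $\Pr(h\ge j+1)+\varepsilon\le\sigma_{j+1}$.

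Harris's inequality [12] says that increasing events of independent variables are non-negatively correlated. Hence $\Pr(U)\Pr(V)\le\sigma_{j+1}$, and so $G\le\delta+2\sqrt{\sigma_{j+1}}$. As $\delta\le\sigma_{j+1}$, we get

$$\sigma_j\le3\sigma_{j+1}+2\sqrt{\sigma_{j+1}} .$$

If $\sigma_{j+1}\le1$, this gives $\sigma_j\le5\sqrt{\sigma_{j+1}}$. If $\sigma_{j+1}>1$, the same bound holds because $\sigma_j\le3/2$. Thus $\sigma_j/25\le\sqrt{\sigma_{j+1}/25}$ for every $j$.

Iterating over the $2^t$ levels gives $\delta/25\ge25^{-2^{2^t}}$. Therefore $L\le5\cdot2^{2^t}\le2^{2^{t+2}}$, which is the claim of Theorem 5, Q.E.D.
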